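# Successive Halving Is Exactly Optimal for Multi-Fidelity Optimization with Unknown Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity Bayesian optimization (MFBO) uses cheap approximations to decide where an expensive objective should be evaluated. Its optimal policy solves a dynamic program that is usually considered intractable. We find this policy for autoregressive models with any number of fidelities, arbitrary monotone links, and residuals that are independent across designs or across the cells of nested partitions. Under any caps on the number of evaluations per fidelity, it is optimal to visit the fidelities in order and promote the highest-ranked candidates. This rule does not use the links, yet it stochastically dominates every adaptive policy that knows them. Under monotone likelihood ratios, the same holds for every fixed objective with randomly labeled designs. For a single budget and resumable evaluations, we determine the exact factor that must be paid for not knowing the links.

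We also obtain a non-asymptotic instance-optimality theorem for fixed-budget best-arm identification. For $K$ Gaussian, Bernoulli or Poisson arms, one algorithm with $T(2+\ln K)$ samples stochastically dominates every algorithm with $T$ samples. This holds on every instance and for every $T$, even against algorithms that know the means up to a permutation. For Gaussian arms, the coefficient of $\ln K$ cannot be reduced. The guarantee extends to selecting the best $k$ arms.

## 1 Introduction

Training a large model, testing a material and simulating a flow on a fine mesh are all too expensive to repeat for every candidate design. Each has cheaper substitutes, such as a short training run, an in-line measurement or a coarse mesh. MFBO asks how a limited budget should be divided among designs and fidelities.

Existing answers are of two kinds. Model-based methods fit a joint surrogate and choose each query using all earlier observations (Kandasamy et al., 2016; Poloczek et al., 2017; Takeno et al., 2020). They can return to a discarded design after an expensive evaluation disappoints. Rank-based methods, such as successive halving, evaluate many designs cheaply, promote the best, and never reconsider (Karnin et al., 2013; Jamieson and Talwalkar, 2016). It is natural to expect the second kind to lose something by having no model and no backtracking.

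Our starting point is the work of Lu et al. (2026), who study the fused model $f_H(x)=\rho(x)f_L(x)+f_\delta(x)$ with an unknown linear function $\rho$. They state a large-budget upper bound on simple regret for two fidelities and leave longer chains open. They also call for guarantees when the relation between fidelities is nonlinear or varies between samples. Behind these requests is a basic question: what is the best possible policy, and how much must it know about the links?

We answer this question for monotone links and independent or hierarchical residuals.

1. Under any per-fidelity caps, promotion by rank is exactly optimal among all adaptive policies (Theorem 3.1).
2. Under monotone likelihood ratios, it is optimal for every fixed set of objective values (Theorem 3.3).
3. With a single budget, it matches the optimal policy after the budget is multiplied by at most the number of fidelities. For resumable evaluations we find the best possible factor (Theorem 3.4).
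4. Treating the sample size as a fidelity gives an instance-optimal algorithm for fixed-budget best-arm identification. For Gaussian arms, the price of instance optimality is $(1+o(1))\ln K$ (Theorem 3.5).

The results do not cover residuals with smooth spatial kernels, where a policy can interpolate between designs.

Section 2 surveys related work. Section 3 presents the models, algorithms and theorems, Section 4 gives three applications, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Literature Survey

### 2.1 Multi-Fidelity Bayesian Optimization

Kandasamy et al. (2016) bound regret when the bias of each fidelity has a known bound. Fiegel et al. (2020) obtain worst-case rates, tight up to logarithms, without that knowledge. The cost-sensitive knowledge gradient (Poloczek et al., 2017) maximizes benefit per unit cost for a single step. None of these results identifies the optimal policy for a whole budget.

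### 2.2 Multi-Fidelity Surrogates

The autoregressive surrogate is due to Kennedy and O'Hagan (2000), and Perdikaris et al. (2017) allow nonlinear links. With Gaussian residuals on nested partitions, the model is a branching random walk. Pemantle (2009) and Addario-Berry and Maillard (2020) prove asymptotic bounds on the cost of searching branching random walks. Bérard and Gouéré (2010) and Legrand and Maillard (2024) analyze the rule that keeps a fixed number of leading particles. The level-by-level monotone coupling in Appendix A is standard in that literature.

### 2.3 Sequential Selection

**Elimination algorithms.** Audibert et al. (2010) introduce Successive Rejects and show that its error exponent is within a factor $O(\log K)$ of the best possible. Carpentier and Locatelli (2016) show that a logarithmic loss is unavoidable, and our lower bound sharpens their argument. Bubeck et al. (2013) add early acceptance in order to select several arms. Li et al. (2018), Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) handle very many arms by running brackets of different sizes. These guarantees are upper bounds in terms of complexity measures, which are compared with separate lower bounds in particular regimes.

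**Decision theory.** Selecting the population with the best sample is optimal among symmetric single-stage procedures (Bahadur and Goodman, 1952; Lehmann, 1966). The closest earlier work is that of Gupta and Miescke (1984). They extend this optimality to multi-stage screening in log-concave exponential families, using the transposition order of Hollander et al. (1977). Lemma 3.2 belongs to that tradition. Their competitors sample in synchronized stages and eliminate permanently. Our contribution is the comparison with *all* adaptive policies, including those that choose what to evaluate cheaply after seeing expensive results. We know of no earlier lossless comparison of this kind.

## 3 Methodology

### 3.1 MFBO Problem Statement

There are $M$ fidelities $f_1,\dots,f_M:\mathcal X\to\mathbb R$, and the target is $f_M$. A query $(x,m)$ costs $c_m$, where $0=c_0<c_1<\dots<c_M$. A policy chooses queries adaptively and may randomize. As in Lu et al. (2026), it recommends a design $x_{out}$ that it has queried at fidelity $M$. Its simple regret is
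$$S=\max_x f_M(x)-f_M(x_{out}).$$
An unrestricted recommendation can be accommodated by one extra query.

A random vector $Z'$ *dominates* $Z$ if $\mathbb E\varphi(Z')\ge\mathbb E\varphi(Z)$ for every bounded, measurable, coordinatewise nondecreasing $\varphi$. Domination of the recommended value implies that every target value is reached at least as often. When expectations exist, it also implies that expected simple regret is no larger.

### 3.2 Monotone Fused Surrogates

**Model A (Bayesian).** Let $\mathcal P_0,\dots,\mathcal P_M$ be nested finite partitions of $\mathcal X$. Each cell of $\mathcal P_{m-1}$ is the parent of $b_m\ge1$ cells of $\mathcal P_m$. Start from any known function $f_0$ that is constant on the cells of $\mathcal P_0$, and set
$$f_m(x)=G_m\big(f_{m-1}(x),\,\xi_{m,C}\big),\qquad x\in C\in\mathcal P_m. \tag{1}$$
The innovations $\xi_{m,C}$ are independent, with a law that depends only on $m$. Each link $G_m$ is measurable and nondecreasing in its first argument.

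Taking $\xi=(\rho,\delta)$ with $\rho\ge0$ and $G_m(y,\xi)=\rho y+\delta$ gives a fused model whose scaling varies randomly between cells. Taking $b_2=\dots=b_M=1$ gives independent designs, each with its own curve across fidelities.

A query $(x,m)$ *opens* the cells containing $x$ at levels $1,\dots,m$ and reveals their values. Revealing the lower values can only help a competing policy. Level-0 cells are open from the start. A policy *fits the caps* $n_1,\dots,n_M\ge1$ if it opens at most $n_m$ cells at level $m$. Its *outcome* is the decreasing list of values of its open level-$M$ cells, padded with $-\infty$ to length $n_M$. Observation noise is treated in Model B and in Section 4.2.

**Model B (fixed instance).** Arbitrary numbers $\theta_1,\dots,\theta_K$ are assigned to $K$ designs by a uniformly random permutation. Given the assignment, the designs have independent score sequences. For a design of value $\theta$, the scores $(Y_1,\dots,Y_M)$ have density
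$$\prod_{m=1}^{M+1}q_m(y_{m-1},y_m),\qquad y_0=0,\quad y_{M+1}=\theta, \tag{2}$$
with respect to a product of $\sigma$-finite measures on $\mathbb R$. Each $q_m\ge0$ has a monotone likelihood ratio:
$$q_m(y,z)\,q_m(y',z')\ge q_m(y,z')\,q_m(y',z)\qquad\text{for } y\le y',\ z\le z'. \tag{3}$$
Condition (3) holds for $q(y,z)=h(z-g(y))$ whenever $h$ is log-concave and $g$ is nondecreasing. Model B therefore includes nonlinear autoregressive chains with Gaussian residuals, conditioned on the objective values.

A policy reads each design's scores in order, interleaving designs as it likes, and finally selects $k$ designs, where $1\le k<K$. Its *outcome* is the decreasing list of their $\theta$-values. Caps are integer sequences
$$k=u_0\ge u_1\ge\dots\ge u_{M+1}=0,\qquad K-k=v_0\ge v_1\ge\dots\ge v_{M+1}=0.$$
A policy *fits* them if, almost surely and for every $m$, it reads $Y_m$ for at most $u_m$ of the designs it selects and at most $v_m$ of the others.

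### 3.3 Rank-Based Sequential Selection

> **Algorithm 1 (promotion, Model A).** For $m=1,\dots,M$:
> 1. List the level-$m$ cells whose parent is open.
> 2. Open the $n_m$ listed cells with the largest parent values, or all of them if there are fewer.
>
> Recommend the best open cell at level $M$.

**Theorem 3.1 (Exact Bayes optimality).** *In Model A, for all caps, links and innovation laws, the outcome of Algorithm 1 dominates the outcome of every policy that fits the caps.*

The proof is in Appendix A. The competitor may know the links and the innovation laws. By conditioning, the theorem also holds when these are drawn from any prior.

The difficulty is that a competitor's low-level choices can depend on its high-level observations, so a direct induction over levels fails. Instead, we score each history by the value of spending all remaining evaluations greedily, level by level. We show that this score is a supermartingale under every policy.

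> **Algorithm 2 (acceptance and rejection, Model B).** All designs start active, with $Y_0=0$. For $m=0,\dots,M$:
> 1. If $m\ge1$, read $Y_m$ for every active design.
> 2. Rank the active designs by $Y_m$, breaking ties uniformly at random.
> 3. Accept the top $u_m-u_{m+1}$ and reject the bottom $v_m-v_{m+1}$. These designs become inactive.
>
> Select the accepted designs.

Algorithm 2 fits the caps and reads exactly $u_m+v_m$ scores at level $m$.

In Model B the designs are dependent, because learning one value changes the possibilities for the others. The next lemma handles this dependence. A *coloring* of a finite totally ordered set gives each element the color $-1$ (rejected), $0$ (active) or $1$ (accepted). An *upward swap* exchanges two different colors so that the larger color moves to the larger element. Write $\chi\preceq\chi'$ if $\chi'$ arises from $\chi$ by upward swaps.

**Lemma 3.2 (Order preservation).**

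*(i) Let $\Gamma\chi$ be obtained by accepting the $a$ largest and rejecting the $r$ smallest active elements of $\chi$. Every other way of accepting $a$ and rejecting $r$ active elements gives a coloring $\preceq\Gamma\chi$.*

*(ii) If $\chi\preceq\chi'$, then $\Gamma\chi\preceq\Gamma\chi'$.*

*(iii) Let $\sigma$ be a random bijection between two finite totally ordered sets, with probabilities proportional to $\prod_z q(z,\sigma(z))$, where $q$ satisfies (3). If $\chi\preceq\chi'$ and $W$ is nondecreasing for $\preceq$, then $\mathbb EW(\chi\circ\sigma^{-1})\le\mathbb EW(\chi'\circ\sigma^{-1})$.*

**Theorem 3.3 (Exact optimality on every instance).** *In Model B, for all caps and all $\theta_1,\dots,\theta_K$, the outcome of Algorithm 2 dominates the outcome of every policy that fits the caps. The competing policy may know the functions $q_m$ and the multiset of $\theta$-values.*

The proofs are in Appendices B and C.

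### 3.4 Regret Analysis

A total budget implies caps at all levels simultaneously. Define
$$H=\sum_{m=1}^M\Big(1-\frac{c_{m-1}}{c_m}\Big)\le\min\Big\{M,\ 1+\ln\frac{c_M}{c_1}\Big\}.$$
Evaluations are *resumable* if advancing a design from fidelity $l$ to fidelity $m$ costs $c_m-c_l$.

**Theorem 3.4 (The price of unknown links).** *In Model A, let $\Lambda\ge c_M$ and run Algorithm 1 with $n_m=\lfloor\Lambda/c_m\rfloor$.*

*(a) Its recommended value dominates that of every policy with budget $\Lambda$. It spends at most $M\Lambda$.*

*(b) If $b_2=\dots=b_M=1$ and evaluations are resumable, the same domination holds and it spends at most $H\Lambda$.*

*(c) Let $f_0=0$, $b_1\ge\Lambda/c_1$, $b_2=\dots=b_M=1$ and $\Lambda>2c_M$. Suppose that one policy, for all bounded links and all innovation laws, has expected simple regret at most that of every policy with budget $\Lambda$. Then its budget is at least $H(\Lambda-2c_M)$, whether or not evaluations are resumable.*

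We now turn to noisy evaluations. Consider $K$ arms whose rewards have density $e^{\theta y-\psi(\theta)}h(y)$ on $\mathbb R$ or $\mathbb Z$, with $h$ log-concave. This includes Bernoulli, Poisson, exponential and equal-variance Gaussian rewards. The mean is increasing in $\theta$. Performance on an instance is averaged over relabelings of the arms. For algorithms that treat arms symmetrically, this averaging changes nothing.

Let *Harmonic Elimination* be Algorithm 2 with $M=T$, with $Y_m$ equal to the sum of an arm's first $m$ rewards, and with
$$u_m=\min\{k,\lfloor T/m\rfloor\},\qquad v_m=\min\{K-k,\lfloor T/m\rfloor\},\qquad 1\le m\le T.$$
For $k=1$, this is Successive Rejects with its schedule shifted by one place.

**Theorem 3.5 (Instance optimality with a fixed budget).**

*(a) For all $K$, $k$ and $T$, Harmonic Elimination uses at most*
$$T\big(2+\ln\min\{k,T\}+\ln\min\{K-k,T\}\big)$$
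*samples. On every instance, its outcome dominates that of every algorithm with $T$ samples, including algorithms designed for that instance.*

*(b) Let $k=1$ and let rewards be Gaussian with unit variance. Suppose that, for every large $T$, some algorithm with $RT$ samples has, on every instance, expected simple regret at most that of every algorithm with $T$ samples. Then $R\ge(1-o(1))\ln K$ as $K\to\infty$.*

The proofs are in Appendices D and E. We note four consequences.

1. **Every criterion is covered.** Theorem 3.5(a) compares the error probability, the expected simple regret, and the probability of returning an $\varepsilon$-good arm for every $\varepsilon$. There are no additive terms or prefactors.
2. **Every budget is covered.** The comparison holds when $T$ is far smaller than $K$. A single bracket suffices.
3. **Every exchangeable prior is covered.** Averaging over instances shows that Harmonic Elimination does at least as well as the Bayes-optimal $T$-step policy, without knowing the prior.
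4. **Monotonicity cannot simply be dropped.** Let $f_1$ be uniform on $\{1,\dots,J\}$, independently across designs, and let $f_2=\mathbf 1\{f_1=j^*\}$. Knowing $j^*$, a budget of $Jc_1+c_2$ finds the value 1 with probability at least $1-1/e$. For an unknown uniform $j^*$, $n$ high-fidelity queries succeed with probability at most $n/J$. For large $J$ the price is of order $c_2/c_1$, whereas $H<2$.

## 4 Applications

### 4.1 Sequential Halving

Let $L=\lceil\log_2K\rceil$ and $K_s=\lceil K/2^s\rceil$. With budget $B$, round $s=0,\dots,L-1$ of Sequential Halving (Karnin et al., 2013) samples each of $K_s$ arms $t_s=\lfloor B/(K_sL)\rfloor$ times and keeps the best $K_{s+1}$. We use the version that ranks by all samples collected so far and breaks ties at random.

**Corollary 4.1.** *For the rewards of Theorem 3.5(a) and $k=1$, Sequential Halving with budget $2T\lceil\log_2K\rceil$ dominates every algorithm with budget $T$, on every instance.*

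*Proof.* Sequential Halving is Algorithm 2 with $u_m=1$ and $v_m=K_s-1$ when the $m$th sample of an arm belongs to round $s$. Assign any remaining indices $m\le T$ to a dummy round $s=L$, in which only one arm is active. For $m$ in a round $s\ge1$,
$$m\ge t_{s-1}+1>2T/K_{s-1}\ge T/K_s.$$
An algorithm with $T$ samples therefore draws an $m$th sample from at most $K_s-1$ arms. In round 0 the cap $K-1$ is no restriction. Theorem 3.3 applies. ∎

### 4.2 Noisy Gaussian Fusion

Let the vectors $(f_1(x),\dots,f_M(x))$ be independent across $K$ designs, with a common known centered Gaussian law. No Markov or sign condition is needed. Queries carry independent Gaussian noise, with a known variance for each fidelity. A competitor may repeat any fidelity, in any order, and recommend any design.

For $\Lambda\ge c_1$, put $J=\lceil\log_2(\Lambda/c_1)\rceil$. At stage $j=0,\dots,J$, keep at most $\lfloor2^{1-j}\Lambda/c_1\rfloor+1$ of the surviving designs, choosing those with the largest posterior means of $f_M$. Bring each of them up to $\lfloor2^jc_1/c_m\rfloor$ observations at every fidelity $m$. Recommend the survivor with the largest final posterior mean.

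**Corollary 4.2.** *This rule spends at most $2M(J+3)\Lambda$. Its recommended value dominates that of every policy with budget $\Lambda$.*

*Proof.* A design costs at most $M2^jc_1$ at stage $j$. Summing over stages and using $2^Jc_1<2\Lambda$ gives the cost bound.

For one design, the successive posterior means, followed by $f_M(x)$ itself, form a Gaussian martingale. Its increments are independent. This is Model A with $G(y,\xi)=y+\xi$, and the rule is Algorithm 1 with final cap 1.

It remains to simulate a competitor in that model. The data of each stage, centered by their conditional mean given earlier stages, are independent across stages and independent of the final increment. Each stage's increment is a function of its centered data. Raw observations can therefore be generated from the increments using private randomness.

Open stage $j$ of a design when the competitor's spending on it first exceeds $2^{j-1}c_1$. The open stages then contain every observation requested. At the end, open all levels of the recommended design. This policy fits the stated caps, so Theorem 3.1 applies. ∎

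### 4.3 Searching Hierarchical Random Fields

Consider a binary tree of depth $M$ in which the value of a vertex is the sum of independent increments along its path. The increment law may depend on depth. This includes the continuous random energy model studied by Addario-Berry and Maillard (2020). *Beam search of width $N$* inspects both children of the $N$ best inspected vertices at each depth.

**Corollary 4.3.** *If an algorithm inspects at most $Q$ vertices anywhere in the tree, including the leaf it returns, then beam search of width $\lceil Q/2\rceil$ dominates it.*

*Proof.* Each inspection opens at most one vertex per level. The algorithm therefore fits the caps $n_m=2\lceil Q/2\rceil$, for which Algorithm 1 is beam search. ∎

Fix any target value and success probability, and let $N^*$ be the smallest sufficient beam width. The optimal number of queries then lies between $2N^*-1$ and $2MN^*$. Every lower bound for beam search thus becomes a lower bound for all algorithms.

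## 5 Conclusion

For monotone autoregressive models with independent or hierarchical residuals, the optimal multi-fidelity policy depends only on ranks. Once the number of evaluations at each fidelity is capped, neither knowledge of the links nor backtracking improves the outcome. Their only benefit lies in moving budget between fidelities, which saves at most a factor $M$. The same principle gives instance optimality in fixed-budget best-arm identification, at a price of $(1+o(1))\ln K$ that is sharp for Gaussian arms.

Two questions remain open. The first is whether a comparable rule exists for smooth spatial residuals. The second is whether the factor in Theorem 3.5(a) is sharp when $k$ grows with $K$.

## References

- Addario-Berry, L. and Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*.
- Audibert, J.-Y., Bubeck, S. and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
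- Bahadur, R. R. and Goodman, L. A. (1952). Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*.
- Bérard, J. and Gouéré, J.-B. (2010). Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*.
- Bubeck, S., Wang, T. and Viswanathan, N. (2013). Multiple identifications in multi-armed bandits. *ICML*.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Fiegel, C., Gabillon, V. and Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*; arXiv:2604.16239.
- Gupta, S. S. and Miescke, K. J. (1984). Sequential selection procedures: a decision theoretic approach. *Annals of Statistics*.
- Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*.
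- Jamieson, K. and Talwalkar, A. (2016). Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*.
- Kandasamy, K., Dasarathy, G., Oliva, J., Schneider, J. and Póczos, B. (2016). Gaussian process bandit optimisation with multi-fidelity evaluations. *NeurIPS*.
- Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Katz-Samuels, J. and Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Kennedy, M. C. and O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. *Biometrika*.
- Legrand, A. and Maillard, P. (2024). Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. Preprint.
- Lehmann, E. L. (1966). On a theorem of Bahadur and Goodman. *Annals of Mathematical Statistics*.
- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. and Talwalkar, A. (2018). Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*.
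- Lu, M., Aguilar Escamilla, J. E., Wang, H. and Lin, Y. (2026). A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization. arXiv:2611.32092.
- Perdikaris, P., Raissi, M., Damianou, A., Lawrence, N. and Karniadakis, G. (2017). Nonlinear information fusion algorithms for data-efficient multi-fidelity modelling. *Proceedings of the Royal Society A*.
- Poloczek, M., Wang, J. and Frazier, P. (2017). Multi-information source optimization. *NeurIPS*.
- Takeno, S. et al. (2020). Multi-fidelity Bayesian optimization with max-value entropy search and its parallelization. *ICML*.
- Zhao, Y., Stephens, C., Szepesvári, C. and Jun, K.-S. (2023). Revisiting simple regret: fast rates for returning a good arm. *ICML*.

## Appendix A. Proof of Theorem 3.1

Fix a bounded nondecreasing payoff $\varphi$ and condition on the policy's random seed. Split each query into its successive openings, so that the policy opens one cell at a time, always below an open parent. Given any history, the innovations of the closed cells are independent and have their original laws.

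**An order on multisets.** For finite multisets of reals, write $A\preceq B$ if there is an injection $\iota:A\to B$ with $a\le\iota(a)$. Let $\mathrm{top}_r(A)$ consist of the $r$ largest elements of $A$, or all of $A$ if it has fewer. Let $b\cdot A$ repeat each element $b$ times. These two operations preserve $\preceq$, as does taking the union with a fixed multiset. Every submultiset of $A$ of size at most $r$ is $\preceq\mathrm{top}_r(A)$.

Let $G_m(A)$ be the random multiset obtained by applying the link to each element with an independent innovation. If $A\preceq B$, giving $a$ and $\iota(a)$ the same innovation yields a coupling in which $G_m(A)\preceq G_m(B)$.

**Forward completions.** Fix a history $h$ that respects the caps. Let $r_m$ be the unused part of $n_m$. Let $O_m$ be the multiset of parent values of those closed level-$m$ cells whose parent is open.

A *forward completion* of $h$ visits $m=1,\dots,M$ in order. At level $m$ it opens at most $r_m$ closed cells with open parents, chosen using only $h$ and the values it has found at lower levels. The *greedy completion* opens as many as allowed and takes the largest parent values, with ties broken by a fixed order. Let $\Phi(h)$ be its conditional expected payoff.

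*Claim: no forward completion has expected payoff greater than $\Phi(h)$.*

Let $N_m$ be the multiset of new values that a completion finds at level $m$, with $N_0=\varnothing$. Its candidates at level $m$ have parent values $O_m\cup b_m\cdot N_{m-1}$. Let $W_M(N)$ be the payoff when $N$ is added to the level-$M$ values in $h$, and define
$$W_{m-1}(N)=\mathbb E\,W_m\Big(G_m\big(\mathrm{top}_{r_m}(O_m\cup b_m\cdot N)\big)\Big).$$
By backward induction, every $W_m$ is nondecreasing for $\preceq$. Hence every forward completion satisfies
$$\mathbb E[W_m(N_m)\mid h,\ \text{levels below }m]\le W_{m-1}(N_{m-1}),$$
with equality for the greedy completion, however ties are broken. This proves the claim.

**The supermartingale.** Suppose that at $h$ the policy opens a level-$m$ cell $C$, producing $h'$. Consider the procedure that opens $C$ and then runs the greedy completion of $h'$. Its expected payoff is $\mathbb E[\Phi(h')\mid h]$.

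Its choices at levels $1,\dots,m$ do not depend on the value of $C$. We may therefore postpone opening $C$ until level $m$ is reached. The procedure is then a forward completion of $h$, and the claim gives
$$\mathbb E[\Phi(h')\mid h]\le\Phi(h).$$

When the policy stops, its payoff is at most $\Phi(h)$, since opening nothing is a forward completion. There are at most $\sum_mn_m$ steps, so the policy's expected payoff is at most $\Phi(\varnothing)$. This is the expected payoff of Algorithm 1. ∎

## Appendix B. Proof of Lemma 3.2

(i) Sorting the new colors of the previously active elements takes only upward swaps and produces $\Gamma\chi$.

For (ii) and (iii) it suffices to treat one swap. Let $z<z'$ with $\chi(z)>\chi(z')$. Let $\tau$ transpose $z$ and $z'$, and let $\chi'=\chi\circ\tau$.

(ii) At most one of $z,z'$ is active, and $\Gamma$ changes its color by at most 1. Thus $\Gamma\chi(z)\ge\Gamma\chi(z')$, so $\Gamma\chi\preceq(\Gamma\chi)\circ\tau$. The latter coloring arises from $\chi'$ by accepting $a$ and rejecting $r$ active elements. By (i), it is $\preceq\Gamma\chi'$.

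(iii) Condition on $\sigma$ outside $\{z,z'\}$, and let $w<w'$ be the two remaining images. By (3), the matching $z\mapsto w$, $z'\mapsto w'$ has conditional probability $p\ge1/2$. Only two transported colorings are possible, and one is an upward swap of the other. The larger occurs with probability $p$ under $\chi'$ and with probability $1-p$ under $\chi$. ∎

## Appendix C. Proof of Theorem 3.3

Fix a bounded nondecreasing payoff $\varphi$.

**Reduction to random matchings.** For design $i$, write $Y_{i,0}=0$ and let $Y_{i,M+1}$ be its $\theta$-value. Attach independent uniform variables $U_{i,m}$ to break ties. Call $(Y_{i,m},U_{i,m})$ a *node*, and order nodes lexicographically. Let $V_m$ be the set of the $K$ nodes at level $m$. Let $\sigma_m:V_{m-1}\to V_m$ join the nodes that belong to the same design.

Condition on the sets $V_0,\dots,V_{M+1}$, on the design labels of $V_0$, and on the policy's seed. By (2), the joint density of the labeled nodes is
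$$\prod_i\prod_mq_m(Y_{i,m-1},Y_{i,m}).$$
Its reference measure is invariant under permuting the designs separately at each level. At level $M+1$ this uses the uniformly random assignment. Consequently $\sigma_1,\dots,\sigma_{M+1}$ are conditionally independent, with
$$\mathbb P(\sigma_m=\sigma)\ \propto\ \prod_{z\in V_{m-1}}q_m(z,\sigma(z)). \tag{4}$$
Here $q_m$ ignores the tie-breaking coordinates and still satisfies (3). It suffices to prove the theorem under this conditional law.

Reading a score now amounts to revealing one edge of a matching. For a history $h$, let $E_m\subseteq V_m$ be the set of nodes whose outgoing edge is revealed. Call these nodes *protected*, and put $F_m=V_m\setminus E_m$. Set $R_0=V_0$ and $R_m=\sigma_m(E_{m-1})$. Since scores are read in order and the policy fits the caps,
$$E_m\subseteq R_m,\qquad |E_m|\le u_{m+1}+v_{m+1},\qquad 0\le m\le M. \tag{5}$$
The history $h$ occurs exactly when its edges are present. Given $h$, the unrevealed bijections $F_m\to V_{m+1}\setminus R_{m+1}$ are therefore independent and again have the product form (4).

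**Forward completions.** A *forward completion* of $h$ starts with all of $V_0$ active. For $m=0,\dots,M$, it does the following.

1. Among the active unprotected nodes of $V_m$, it accepts $u_m-u_{m+1}$ and rejects $v_m-v_{m+1}$. The choice depends only on $h$ and $\sigma_1,\dots,\sigma_m$.
2. It carries all colors to $V_{m+1}$ along $\sigma_{m+1}$.

By (5) and induction, protected nodes are always active, and there are enough active unprotected nodes for step 1. The payoff is $\varphi$ applied to the sorted $\theta$-values of the accepted nodes in $V_{M+1}$. The *greedy completion* accepts the largest and rejects the smallest eligible nodes. Let $\Phi(h)$ be its conditional expected payoff.

*Claim: no forward completion has expected payoff greater than $\Phi(h)$.*

Let $W_m(\chi)$ be the expected payoff when $\chi$ is the coloring of $F_m$ after the decisions at level $m$ and all later decisions are greedy. This is well defined because the matchings are independent.

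The payoff is nondecreasing under upward swaps in $V_{M+1}$, so $W_M$ is nondecreasing by Lemma 3.2(iii). For $m<M$, the next coloring is obtained in three operations:

- transport $\chi$ to $V_{m+1}\setminus R_{m+1}$;
- extend it to $F_{m+1}$ by making $R_{m+1}\setminus E_{m+1}$ active;
- apply $\Gamma$ on $F_{m+1}$.

The extension preserves $\preceq$. Lemma 3.2(ii) and (iii) therefore show, by backward induction, that every $W_m$ is nondecreasing.

Now take any forward completion and replace its decisions by greedy ones, from the last level to the first. By Lemma 3.2(i), no replacement lowers the expected payoff. This proves the claim.

**The supermartingale.** Suppose that at $h$ the policy reveals the edge leaving a node $z$, producing $h'$. The protected sets of $h'$ are those of $h$ with $z$ added, so they are determined by $h$. The decisions of the greedy completion of $h'$ at level $j$ depend only on these sets and on $\sigma_1,\dots,\sigma_j$. It is therefore a forward completion of $h$, and
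$$\mathbb E[\Phi(h')\mid h]\le\Phi(h).$$

**The final selection.** Suppose that the policy stops at $h$ and selects the set $I$. Consider the completion that accepts only members of $I$ and rejects only nonmembers, taking eligible designs in order of their labels.

Before its decisions at level $m$, exactly $u_m$ members of $I$ are active. At most $u_{m+1}$ of them are protected, because the policy fits the caps. Hence $u_m-u_{m+1}$ can be accepted. The same argument applies to nonmembers and $v_m$.

This is a forward completion that ends by accepting exactly $I$. By the claim, the policy's conditional expected payoff is at most $\Phi(h)$. There are at most $KM$ steps, so its expected payoff is at most $\Phi(\varnothing)$. This is the expected payoff of Algorithm 2. ∎

## Appendix D. Proof of Theorem 3.4

(a) A query opens at most one level-$m$ cell, and does so only if it costs at least $c_m$. Every policy with budget $\Lambda$ thus fits the caps, and Theorem 3.1 applies. Algorithm 1 spends at most $\sum_mn_mc_m\le M\Lambda$.

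(b) Here designs are the level-1 cells. A design that is open at level $m$ has consumed at least $c_m$, so the same caps hold. Algorithm 1 spends at most $\sum_mn_m(c_m-c_{m-1})\le H\Lambda$.

(c) Let $N_m$ be the number of designs that the given policy opens at level $m$ when every answer is 0. Fix $m$ and $p\in(0,1)$. Consider the model in which $f_j=0$ for $j<m$, while $f_m=\dots=f_M$ is Bernoulli$(p)$, independently across designs. This has the form (1).

The policy recommends a design of value 1 only if it observes a 1. That happens with probability at most $p\,\mathbb EN_m$.

A policy with budget $\Lambda$ can query $n=\lfloor(\Lambda-c_M)/c_m\rfloor$ designs at fidelity $m$ and then query the best at fidelity $M$. Its expected value is $1-(1-p)^n$. The hypothesis gives $p\,\mathbb EN_m\ge1-(1-p)^n$. Letting $p\to0$,
$$\mathbb EN_m\ge n\ge\frac{\Lambda-2c_M}{c_m}.$$
Under either cost convention, the all-zero run costs at least $\sum_m(c_m-c_{m-1})N_m$. The expectation of this sum is at least $H(\Lambda-2c_M)$. ∎

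## Appendix E. Proof of Theorem 3.5

**Part (a).** The partial sums of an arm's rewards have joint density
$$\Big(\prod_{m=1}^Th(y_m-y_{m-1})\Big)\,e^{\theta y_T-T\psi(\theta)}.$$
This has the form (2). The first $T$ factors satisfy (3) by log-concavity. The last satisfies it because $(y'-y)(\theta'-\theta)\ge0$ whenever $y\le y'$ and $\theta\le\theta'$.

An algorithm with $T$ samples draws an $m$th sample from at most $\lfloor T/m\rfloor$ arms. It therefore fits the caps, and Theorem 3.3 gives the domination. The sample bound follows by applying
$$\sum_{m=1}^T\min\{l,\lfloor T/m\rfloor\}=\sum_{i=1}^{\min\{l,T\}}\lfloor T/i\rfloor\le T\big(1+\ln\min\{l,T\}\big)$$
with $l=k$ and with $l=K-k$.

**Part (b).** Fix $\varepsilon\in(0,1/4)$ and set
$$r=\lceil\varepsilon^{-2}\rceil,\qquad j_0=\lceil2(r+1)/\varepsilon\rceil,\qquad Q=\max\{1/\varepsilon,\sqrt{32K/\varepsilon}\}.$$
Let $K\ge j_0$, and let $\lambda$ be the instance with means $\lambda_i=-Q^{2i}$. For $j_0\le j\le K$, obtain $\lambda^{(j)}$ by raising the mean of arm $j$ to $D=Q^{2j+1}$. This instance has one mean equal to $D$, another $j-1$ means in $[-D,0]$, and all remaining means at most $-QD$.

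*An algorithm tailored to $\lambda^{(j)}$.* Use fresh samples in each of three stages.

1. Sample every arm $\lfloor\varepsilon T/K\rfloor$ times. Discard the arms whose average is below $-QD/2$.
2. If exactly $j$ arms remain, sample each $t=\lfloor(1-2\varepsilon)T/j\rfloor$ times. Keep those whose average is at least $\varepsilon D$.
3. If between 1 and $r+1$ arms remain, sample each $\lfloor\varepsilon T/(r+1)\rfloor$ times and return the best.

If either condition fails, return a random arm. The algorithm uses at most $T$ samples.

We apply Gaussian tail bounds as $T\to\infty$, with everything else fixed.

- In stage 1, every mean is at distance at least $QD/4$ from the threshold. Some arm is misclassified with probability at most $e^{-(1-o(1))TD^2}$.
- In stage 2, the best arm is lost with probability at most $e^{-t(1-\varepsilon)^2D^2/2}$. More than $r$ other arms pass with probability at most $2^je^{-rt\varepsilon^2D^2/2}\le2^je^{-tD^2/2}$.
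- Stage 3 fails with probability at most $r\,e^{-(1-o(1))\varepsilon TD^2/(4(r+1))}$. Since $j\ge j_0$, we have $\varepsilon/(4(r+1))\ge1/(2j)$.

The total error probability is therefore at most
$$\exp\Big(-(1-4\varepsilon-o(1))\frac{TD^2}{2j}\Big). \tag{6}$$

*Change of measure.* Symmetrize the assumed $RT$-sample algorithm by relabeling the arms at random. Its performance on each labeled instance then equals its averaged performance. On a fixed instance with a unique best arm, expected simple regret and error probability agree up to constant factors. The algorithm therefore satisfies (6) on every $\lambda^{(j)}$. By comparison with uniform sampling, it also returns arm 1 on $\lambda$ with probability tending to 1.

Let $T_j$ be its number of samples from arm $j$, and let $\mathcal E$ be the event that it returns arm 1. The instances $\lambda$ and $\lambda^{(j)}$ differ only in the mean of arm $j$, by $D(1+1/Q)\le D(1+\varepsilon)$. The chain rule and the data-processing inequality for relative entropy give
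$$\mathbb E_\lambda[T_j]\,\frac{D^2(1+\varepsilon)^2}{2}\ \ge\ \mathbb P_\lambda(\mathcal E)\ln\frac1{\mathbb P_{\lambda^{(j)}}(\mathcal E)}-\ln2\ \ge\ (1-4\varepsilon-o(1))\frac{TD^2}{2j}.$$
Cancel $D^2$, sum over $j$, and use $\sum_jT_j\le RT$. Letting $T\to\infty$ yields
$$R\ \ge\ \frac{1-4\varepsilon}{(1+\varepsilon)^2}\sum_{j=j_0}^K\frac1j .$$
Since $j_0$ depends only on $\varepsilon$, letting $K\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
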